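# The Cost of Diminishing Marginal Utility: Minimax Regret in the General Pool Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pool model of Cui, Jia and Lavastida, $n$ customers repeatedly check a seller's price, and each valuation falls with the number of purchases according to a discount function. Earlier regret bounds cover two extremes: valuations that never fall, and valuations that vanish after one purchase. We show that the models in between are harder than both, and we determine their minimax rates. Suppose that the last fall to a positive valuation occurs at unit $d\ge2$. The minimax regret is $\Theta(n^{1-1/(2d)})$ if later units are worthless, and $\Theta(n^{1-1/(2d+1)})$ if they keep their value. In the worst case over all discount functions, it is $n\exp(-(\frac12+o(1))\sqrt{\log n\log\log n})$. The upper bounds hold for every finite price menu, against an adaptive seller who knows all valuations. The lower bounds use three prices. If buyers can be identified, the two exponents become exactly $1-1/(d+1)$ and $1-1/(d+2)$.

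## 1. Introduction

A seller who does not know the demand must pay to learn it. In the **stream** model, where each visit brings a fresh valuation, this cost is well understood. With a fixed price menu the problem is a multi-armed bandit, and the regret is of order $\sqrt n$.

Now consider a shop selling one vintage of wine to its regular customers. Each values a second bottle less than the first. How long the launch price should last depends on how many bottles the bargain hunters will later take at the clearance price. A brief trial discount reveals how many of them want one bottle, but hardly anyone visits twice during the trial. A long trial reveals more, but it fills the cellars of customers who would have paid more.

Cui, Jia and Lavastida (2023), henceforth CJL, introduced the **pool** model to describe such markets. They analyzed the unit-demand case and obtained $\tilde O(n^{2/3})$ regret against non-adaptive policies. They asked what happens for general discount functions, whether regret lower bounds can be proved, and how much adaptivity helps. This paper addresses these questions in the general model.

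### 1.1. Why Repeat Purchases Matter: An Informal Description

Suppose that a price is tested for a short time $s$. Total sales then fluctuate by about $\sqrt{ns}$. If an $\epsilon$ fraction of the customers change their minds about a $d$-th unit, sales move by only about $n\epsilon s^d$. The test therefore costs about $ns$ and has resolution
$$\epsilon\approx (ns^{2d-1})^{-1/2}.$$
When customers become satiated, revenue is curved and an error $\epsilon$ costs $n\epsilon^2$. When they keep buying, revenue can be almost flat and the error costs $n\epsilon$. Balancing each loss against $ns$ suggests the two exponents in the abstract.

Three obstacles separate this calculation from a proof. The pool cannot be reset between tests. Curvature can degenerate near the end of the season. Finally, a lower bound must cover sellers who raise the price again after learning.

### 1.2. Our Contributions

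| Discount function | Anonymous sales | Identified buyers |
|---|---|---|
| Constant (stream; known) | $\tilde\Theta(n^{1/2})$ | |
| Unit demand (CJL) | $\tilde O(n^{2/3})$ | |
| **Satiating, depth $d\ge2$** | $\Theta(n^{1-1/(2d)})$ | $\Theta(n^{1-1/(d+1)})$ |
| **Persistent, depth $d\ge2$** | $\Theta(n^{1-1/(2d+1)})$ | $\Theta(n^{1-1/(d+2)})$ |
| **Worst case** | $ne^{-(1/2+o(1))\sqrt{\log n\log\log n}}$ | |

*Table 1. Regret rates, with new results in the bold rows. Upper bounds hold for every fixed menu, and lower bounds for suitable three-price menus. The terms are defined in Section 2.2.*

**1. Known Valuations.** For every discount function, a predetermined markdown is within $O(\sqrt n)$ of the best adaptive policy. It solves a concave program (Propositions 1–3).

**2. Unknown Valuations: Non-Adaptive Policies.** CJL's robust policy keeps its competitive ratio under every discount function (Theorem 1).

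**3. Unknown Valuations: Minimax Regret.** Theorems 2 and 3 are our main results. For example, the discount function $(1,\frac12,0,\dots)$ has minimax regret $\Theta(n^{3/4})$, and $(1,\frac12,\frac12,\dots)$ has $\Theta(n^{4/5})$. Both lie pointwise between unit demand and the stream. The proofs have three components.

- (a) **Learning without resets.** One explicit price sequence recovers repeat-purchase behavior from aggregate sales at the optimal resolution.
- (b) **Stability of early decisions.** Under satiation, following the first half of an estimated plan causes only a quadratic loss, with no non-degeneracy assumption.
- (c) **The cost of reordering.** Testing a low price early is costly, and so is postponing a high price.

**4. The Value of Identifying Buyers.** Tracking purchases improves the exponents, but they still tend to one as $d$ grows (Theorem 4).

### 1.3. Related Work

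**1.3.1. Dynamic Pricing with Learning.** For the stream model, see Auer et al. (2002) and Kleinberg and Leighton (2003). Past prices also affect demand in the Bass model (Agrawal et al. 2021) and under reference effects (Agrawal and Tang 2024), where the regret exponents are $2/3$ and $1/2$. Chen (2021) and Jia et al. (2021) obtain the exponent $3/4$ when price increases are forbidden. We allow arbitrary price changes.

**1.3.2. The Pool Model.** CJL is the closest work. The model, the learn-then-earn template, the robust policy, and the unit-demand cases of monotonicity and concavity are theirs. Our concavity proof specializes an idea of Dughmi et al. (2011): the expected rank of a Poisson sample in a matroid is concave in the rates. The clipping step in Lemma 4 comes from $L^\natural$-convexity (Murota 2003).

**1.3.3. Identification of Bilinear Systems.** Expected sales are the output of a bilinear system, which we expand in its Chen–Fliess series (Fliess 1981). Inputs that distinguish such systems are a classical subject (Sussmann 1979, Sontag et al. 2009). Sattar et al. (2025) give finite-sample guarantees from one trajectory in discrete time. Our experiments must fit in a vanishing time window, and their cost is part of the objective.

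## 2. Formulation

### 2.1. The General Pool Model

The menu is $\mathcal P=\{p_1>\dots>p_k\}\subset(0,1]$. Put $p_{k+1}=0$ and $\delta_j=p_j-p_{j+1}$. Each of $n$ customers visits according to an independent Poisson process of rate $\lambda>0$ on $[0,1]$. After $m$ purchases, customer $i$ buys one more unit at a visit exactly when the price is at most $\psi(m)v_i$. The discount function $\psi\ge0$ is non-increasing, with $\psi(0)=1$. Inventory is unlimited.

A *detail-free* policy knows $n,\lambda,\mathcal P,\psi$ but not $\mathbf v$. It sets prices predictably from the past sale times and private randomness. As in CJL, it sees only aggregate sales. Let $R$ be its revenue. Let $\mathrm{OPT}(\mathbf v)$ be the optimal expected revenue of a seller who knows $\mathbf v$ and sees every past visit. The *minimax regret* is
$$\mathfrak R_n(\psi,\mathcal P)=\inf_{\text{detail-free policies}}\ \sup_{\mathbf v}\ \big(\mathrm{OPT}(\mathbf v)-\mathbb E R\big).$$
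We let $n\to\infty$. Constants, including those hidden by $\lesssim$, may depend on $\lambda$ and $\mathcal P$, and on $\psi$ when $\psi$ is fixed.

### 2.2. The Depth of a Discount Function

**Definition 1 (Depth).** The function $\psi$ has a *drop* at unit $m\ge2$ if $\psi(m-2)>\psi(m-1)>0$. Its *depth* $d$ is the last drop. We set $d=1$ if there is no drop, and $d=\infty$ if there are infinitely many. A function of finite depth is *satiating* if $\psi(d)=0$, and *persistent* if it never vanishes.

Thus valuations that fall strictly until they reach zero are satiating. Valuations that fall until they reach a positive floor are persistent.

### 2.3. Types

A customer's *type* is $c=(c_1\le\dots\le c_k)$, where $c_j\in\{0,1,\dots,\infty\}$ counts the further units that she values at $p_j$ or more. She accepts $p_j$ when $c_j\ge1$, and her type then becomes $(c-1)_+$.

For a type distribution $x$, let $\nu=x(c_k\ge1)$ be the fraction of active customers. Let $\mathrm{Rev}(\pi,x)$ be the expected payment of one customer drawn from $x$ under a fixed price path $\pi$ of length at most one. For two paths of equal length,
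$$|\mathrm{Rev}(\pi,x)-\mathrm{Rev}(\pi',x')|\le\lambda\|x-x'\|_1+\lambda(1+\lambda)\,\mathrm{Leb}\{\pi\ne\pi'\}.\tag{1}$$
Indeed, a customer pays at most her number of visits $N$. Changing the path changes her payment by at most $NN'$, where $N'$ counts her visits while the paths differ.

## 3. Detail-Dependent Policy

A *markdown* $t\in\Sigma_\tau=\{t\ge0:\sum_jt_j=\tau\}$ posts $p_1,\dots,p_k$ in order, for durations $t_1,\dots,t_k$. Take independent $N_j\sim\mathrm{Poi}(\lambda t_j)$ and $c\sim x$. With $c_0=0$, define
$$K_j=\min_{0\le a\le j}\{c_a+N_{a+1}+\dots+N_j\},\qquad f_x(t)=\sum_{j=1}^k\delta_j\,\mathbb EK_j,\qquad V(x,\tau)=\max_{\Sigma_\tau}f_x.$$

**Proposition 1 (Price Monotonicity).** A customer with $N_j$ visits at each price $p_j$ pays at most $\sum_j\delta_jK_j$. Equality holds if she meets the prices in decreasing order. Hence a path that spends total time $t_j$ at each $p_j$ has $\mathrm{Rev}(\pi,x)\le f_x(t)$, with equality for the markdown.

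*Proof.* Her payment is $\sum_j\delta_jK'_j$, where $K'_j$ counts her purchases at prices at least $p_j$. She buys at most $c_a$ units at prices at least $p_a$, and at most $N_i$ units at $p_i$. So $K'_j\le K_j$. In decreasing order, $K'_j=\min(c_j,K'_{j-1}+N_j)$, and $K_j$ obeys the same recursion. ∎

To differentiate $f_x$, put $z_a=c_a-(N_1+\dots+N_a)$. Let $\beta_j$ be the largest minimizer of $z_a$ over $0\le a\le j$. Let $\gamma_j$ be the largest $a\le j$ with $z_a\le z_{\beta_j}+1$. For $y=(y_0,\dots,y_k)$, write $(Dy)_i=y_i-y_{i-1}$.

**Proposition 2 (The Hessian Is a Graph Laplacian).** We have
$$g_i(t):=\partial_if_x(t)=\lambda\sum_{j\ge i}\delta_j\,\mathbb P(\beta_j<i),\tag{2}$$
$$(Dy)^\top\nabla^2f_x(t)\,Dy'=-\sum_{0\le a<b\le k}\Gamma_{ab}(t)\,(y_b-y_a)(y'_b-y'_a),\tag{3}$$
where $\Gamma_{ab}=\lambda^2\sum_j\delta_j\,\mathbb P(\beta_j=a,\gamma_j=b)$. In particular, $f_x$ is concave.

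The next result is a mean-field estimate in the style of Kurtz (1970). It lets us evaluate an adaptive policy through its realized path.

**Proposition 3 (Adaptivity Gap).** Run any policy, even a fully informed one, for time $\tau\le1$ on a pool with empirical type distribution $x$. Let $\pi$ be the realized path and $x_\tau$ the final empirical distribution. Let $\bar x_\tau$ be the law of the final type of a customer drawn from $x$ who faces $\pi$ as a fixed path. For every function $\phi$ of the type with $|\phi|\le1$,
$$\big|\mathbb ER/n-\mathbb E\,\mathrm{Rev}(\pi,x)\big|+\mathbb E|\langle x_\tau-\bar x_\tau,\phi\rangle|\le C\sqrt{\tau/n},$$
where $C$ depends only on $k$ and $\lambda$. Consequently,
$$nV(x,1)\le\mathrm{OPT}\le nV(x,1)+C\sqrt n.$$

Both propositions are proved in Appendix A.

## 4. Non-Adaptive Detail-Free Policy

CJL's robust policy is the markdown $t^\star_j=\alpha\delta_j/p_j$, where $\alpha=(\sum_j\delta_j/p_j)^{-1}\ge1/k$.

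**Theorem 1 (Competitive Ratio).** For every $\psi$ and $\mathbf v$, the robust policy earns at least $\alpha\cdot\mathrm{OPT}$ in expectation.

*Proof.* Let $N\sim\mathrm{Poi}(\lambda)$ be a customer's number of visits. Under any policy, she buys at most $\min(N,c_j)$ units at prices at least $p_j$. By concavity,
$$f_x(t^\star)\ge\sum_jt^\star_jf_x(e_j)=\alpha\sum_j\delta_j\,\mathbb E\min(N,c_j)\ge\alpha\,\mathrm{OPT}/n.\qquad∎$$

## 5. Adaptive Detail-Free Policy

**Theorem 2 (Regret Upper Bounds).** Fix any $\lambda$ and any menu $\mathcal P$.

- (a) If $\psi$ is satiating with depth $d\ge2$, then $\mathfrak R_n=O(n^{1-1/(2d)})$.
- (b) If $\psi$ has finite depth $d$, then $\mathfrak R_n=O(n^{1-1/(2d+1)})$.
- (c) One policy, which does not know $\psi$, has regret at most $n\exp(-(\frac12-o(1))\sqrt{\log n\log\log n})$, uniformly over $\psi$ and $\mathbf v$.

The lemmas of this section are proved in Appendix B.

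### 5.1. Key Component: An Experiment Without Resets

Let $P_j\phi(c)$ be the value of $\phi$ at the type reached from $c$ after one visit at $p_j$. Put $Q_j=P_j-I$ and $\phi_j(c)=\mathbf 1(c_j\ge1)$. For a word $w=(w_1,\dots,w_\ell)\in[k]^\ell$, define
$$\phi_w=Q_{w_1}\cdots Q_{w_{\ell-1}}\phi_{w_\ell},\qquad \mu_w(x)=\langle x,\phi_w\rangle.$$
Since $\phi_w$ vanishes on the zero type, $|\mu_w|\le2^\ell\nu$.

Along a path with price index $J_u$, the law of the type satisfies
$$\langle\bar x_t,\phi\rangle=\langle x,\phi\rangle+\lambda\int_0^t\langle\bar x_u,Q_{J_u}\phi\rangle\,du.$$
Iterating this identity gives the absolutely convergent series
$$\mathrm{Rev}(\pi,x)=\sum_{\ell\ge1}\lambda^\ell\sum_{|w|=\ell}I_w(\pi)\,p_{w_\ell}\,\mu_w(x).\tag{4}$$
Here $I_w(\pi)$ is the volume of $\{u_1<\dots<u_\ell:J_{u_i}=w_i\text{ for all }i\}$. For a path of length $\tau$, we have $\sum_{|w|=\ell}I_w=\tau^\ell/\ell!$. Omitting $p_{w_\ell}$ from (4) gives expected sales per customer.

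We want to separate the coefficients $\mu_w$ using a single path.

**Definition 2 (Ruler Experiment).** The experiment of degree $d$ and step $h$ has $B=2^{kd}$ blocks, each of length $h/\lambda$. Block $b$ posts the price with index $j(b)=1+(\mathrm{ord}(b)\bmod k)$, where $\mathrm{ord}(b)$ is the exponent of $2$ in $b$.

Consider polynomials in non-commuting letters $Z_1,\dots,Z_k$, with all words longer than $d$ set to zero. Write $Z_w=Z_{w_1}\cdots Z_{w_\ell}$ and $E_b=e^{Z_{j(1)}}\cdots e^{Z_{j(b)}}$, with $E_0=1$. For the first $b$ blocks and $|w|\le d$, the quantity $\lambda^{|w|}I_w$ equals $h^{|w|}$ times the coefficient of $Z_w$ in $E_b$.

**Lemma 1 (The Prefixes Span All Words).** For $|w|\le d$, there are coefficients with $Z_w=\sum_{b<B}\alpha_{w,b}E_b$ and $\sum_b|\alpha_{w,b}|\le e^{Cd^2}$. The constant $C$ depends only on $k$.

Let $S_b$ be the total sales in the first $b$ blocks. Define the estimator and its error by
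$$\hat\mu_w=\frac{h^{-|w|}}n\sum_b\alpha_{w,b}S_b,\qquad \xi=\max_{1\le|w|\le d}h^{|w|}\,|\hat\mu_w-\mu_w(x)|.$$

**Lemma 2 (Estimation Error).** If $2Bh\le1$, then for every pool
$$(\mathbb E\xi^2)^{1/2}\le e^{Cd^2}\big(\nu h^{d+1}+\sqrt{\nu h/n}\big),$$
where $C$ depends only on $k$.

Now let $\psi$ have finite depth $d$, and let $M=\#\{m:\psi(m)>0\}\in[d,\infty]$. Every initial type lies in the finite set $\Theta$ of non-decreasing vectors with entries in $\{0,\dots,d-1,M\}$.

**Lemma 3 (Short Words Identify the Pool).** For distributions $x,x'$ on $\Theta$,
$$\|x-x'\|_1\lesssim\max_{|w|\le d}|\mu_w(x)-\mu_w(x')|.$$

### 5.2. The Learn-then-Earn Round

A *round* with remaining time $\tau$ and step $h$ proceeds as follows.

1. Run the ruler experiment of degree $d$.
2. Find a distribution $\hat x$ on $\Theta$ that minimizes $\max_{|w|\le d}h^{|w|}|\hat\mu_w-\mu_w(\hat x)|$.
3. Find a maximizer $\hat t$ of $f_{\hat x}$ on $\Sigma_\tau$.
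4. Follow $\hat t$, skipping the initial part whose time the experiment has used.

Step 2 is a linear program and step 3 is a concave program. The true $x$ is feasible in step 2, so $|\mu_w(\hat x)-\mu_w(x)|\le2\xi h^{-|w|}$ for $|w|\le d$. With Lemma 3, this gives
$$|\mu_w(\hat x)-\mu_w(x)|\lesssim2^{|w|}\,\xi\,h^{-\min(|w|,d)}\qquad\text{for all }w.\tag{5}$$

### 5.3. Warm-up: Learning Once

*Proof of Theorem 2(b).* Run one round with $\tau=1$. By (4) and (5), $\sup_{\Sigma_1}|f_{\hat x}-f_x|\lesssim\xi h^{-d}$. By (1), the experiment costs $O(h)$ per customer. Lemma 2 and Proposition 3 give
$$\mathrm{Regret}/n\lesssim h+(nh^{2d-1})^{-1/2}+n^{-1/2}.$$
Take $h=n^{-1/(2d+1)}$. ∎

*Proof of Theorem 2(c).* Let $L=\lfloor\sqrt{\log n/\log\log n}\rfloor$. Run the experiment with degree $2L$ and step $h=L^{-L}$. Replace steps 2 and 3 by maximizing, over markdowns, the series (4) truncated at $\ell=L$, with $\hat\mu_w$ in place of $\mu_w$. As above,
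$$\mathrm{Regret}/n\lesssim 2^{2kL}h+\frac{(2\lambda)^L}{L!}+e^{O(L^2)}\Big(h^{L+1}+\frac{h^{-L}}{\sqrt n}\Big)+\frac1{\sqrt n},$$
with constants depending only on $k$ and $\lambda$. By the choice of $L$,
$$L^2\log L\le\tfrac12\log n-\tfrac12L^2\log\log\log n.$$
So the third term is eventually at most $e^{-L^2}$. The total is $e^{O(L)}L^{-L}$, and $L\log L\sim\frac12\sqrt{\log n\log\log n}$. ∎

### 5.4. Satiating Customers: Learning Repeatedly

For part (a), we need the loss to be quadratic in the estimation error. The revenue need not be uniformly strongly concave, even near its maximum. However, the poorly determined decisions can be left until late in the plan.

**Lemma 4 (The First Half of a Plan Is Stable).** Let $x$ be supported on types with $c_k\le d$. Let $\nu>0$ and $0<\tau\le1$. Suppose that $\hat f$ is continuously differentiable, that $\|\nabla\hat f-\nabla f_x\|_\infty\le\epsilon$ on $\Sigma_\tau$, and that $\hat t$ maximizes $\hat f$ there. Then some markdown $\tilde t\in\Sigma_\tau$ agrees with $\hat t$ during $[0,\tau/2)$ and satisfies
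$$V(x,\tau)-f_x(\tilde t)\lesssim\frac{\epsilon^2}{\nu\,\tau^{d-1}}.$$

*Proof of Theorem 2(a).* Here $M=d$, so $\Theta$ is closed under purchases. Put
$$\rho=n^{-1/(2d)},\qquad \theta(\tau)=\tau^{1/4}+(\rho/\tau)^{1/4}.$$
For $\tau=1,\frac12,\frac14,\dots$, run a round with step $h=\rho\,\theta(\tau)$, and end it after time $\tau/2$. Once the experiment no longer fits in time $\tau/2$, post any price. This first happens at some $\tau\asymp\rho$, so the final stretch costs $O(n\rho)$. Over the rounds that are run, $\sum_\tau\theta(\tau)=O(1)$.

Condition on the state $x$ at the start of a round. If $\nu=0$, there is nothing to lose. Otherwise, let $\epsilon=\sup_{\Sigma_\tau}\|\nabla f_{\hat x}-\nabla f_x\|_\infty$. For markdowns, $\partial_iI_w\ge0$ and $\sum_{|w|=\ell}\partial_iI_w=\tau^{\ell-1}/(\ell-1)!$. Hence
$$\epsilon\le\sum_{\ell\ge1}\frac{\lambda^\ell\tau^{\ell-1}}{(\ell-1)!}\max_{|w|=\ell}|\mu_w(\hat x)-\mu_w(x)|.\tag{6}$$
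Since $h\le\lambda\tau$, (5) gives $\epsilon\lesssim\xi\tau^{d-1}h^{-d}$. By Lemma 2 and $\tau\le\theta^4$,
$$\frac{\mathbb E\epsilon^2}{\nu\tau^{d-1}}\lesssim h^2+\frac{\tau^{d-1}}{nh^{2d-1}}\le h^2+\rho\,\theta^{2d-3}\lesssim\rho\,\theta.$$

Let $\pi$ be the path realized in the round. The path formed by $\pi$ and the second half of $\tilde t$ differs from $\tilde t$ only during the experiment. So (1) gives
$$\mathrm{Rev}(\pi,x)+V(\bar x_{\tau/2},\tau/2)\ge f_x(\tilde t)-O(h).$$
As $\Theta$ is finite, Proposition 3 gives $\mathbb E\|x_{\tau/2}-\bar x_{\tau/2}\|_1\lesssim\sqrt{\tau/n}$. Combining these bounds with Lemma 4 and (1),
$$V(x,\tau)-\mathbb E\Big[\frac{R_{\rm round}}n+V(x_{\tau/2},\tau/2)\Big]\lesssim h+\frac{\mathbb E\epsilon^2}{\nu\tau^{d-1}}+\sqrt{\frac\tau n}.\tag{7}$$
The right side is $O(\rho\,\theta(\tau))$. Sum over the rounds and use $\mathrm{OPT}\le nV+O(\sqrt n)$. The regret is $O(n\rho)$. ∎

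**Remark 1.** Parts (a) and (b) use only that all types lie in $\Theta$. Part (a) therefore holds for arbitrary unknown, customer-specific, non-increasing valuations of at most $d$ units.

## 6. Regret Lower Bounds

Let $\mathcal P_q=\{1,q,q^2\}$.

**Theorem 3 (Regret Lower Bounds).** Fix any $\lambda>0$. The following bounds hold even against the best non-adaptive policy.

- (a) If $\psi$ has a drop at unit $d$, then $\mathfrak R_n(\psi,\mathcal P_q)=\Omega(n^{1-1/(2d)})$ for every sufficiently small fixed $q$.
- (b) If also $\psi_\infty:=\lim_m\psi(m)>0$, then $\mathfrak R_n(\psi,\mathcal P_q)=\Omega(n^{1-1/(2d+1)})$ whenever $q<\psi_\infty$ and $q\le\frac12$.
- (c) $\sup_\psi\mathfrak R_n(\psi,\mathcal P_{1/2})\ge n\exp(-(\frac12+o(1))\sqrt{\log n\log\log n})$.

**Corollary 1 (Infinite Depth).** If $\psi$ has infinite depth, for example $\psi(m)=2^{-m}$, then for every $\varepsilon>0$ some three-price menu has minimax regret $\Omega(n^{1-\varepsilon})$.

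### 6.1. Two Pools

Fix drops $d_1=d_3=d$ and $d_2\le d$. Fix $0<q<\psi_*\le\psi(d-1)$. For $j=1,2,3$, *group $j$* contains two kinds of customers:

- *short* customers, with $v=p_j/\psi(d_j-2)$ and hence $c_j=d_j-1$;
- *long* customers, with $v=p_j/\psi_*$ and hence $c_j\ge d$.

Both kinds have $c_i=0$ for $i<j$ and $c_i\ge d$ for $i>j$.

Pool $x^0$ has mass $b_j$ of short customers in group $j$. Pool $x^1$ is obtained by making a mass $\epsilon$ of the short group-3 customers long. We call these customers *special*. At least $n/8$ other customers will belong to group 3. We round all class sizes to integers, in the same way in both pools, and round the special class down. By (1), rounding changes the total revenue of any fixed path by $O(1)$.

Put $\kappa_m=e^{-\lambda}(\lambda/10)^m/m!$.

**Lemma 5 (Cost of the Wrong Order).** Let $j\in\{1,2\}$. Suppose that a path with total durations $t$ posts $p_{j+1}$ for time $y$ before some instant, and posts $p_j$ for time $y'$ after it. Then $f_{x^0}(t)-\mathrm{Rev}(\pi,x^0)$ is at least $b_jp_j\kappa_{d_j}y$ if $y'\ge\frac1{10}$, and at least $b_jp_j\kappa_{d_j}y'$ if $y\ge\frac1{10}$.

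**Lemma 6 (Brief Tests Reveal Little).** Post $p_3$ for time $s$, with $h=\lambda s\le1$. The total variation distance between the two laws of the group-3 sales process satisfies
$$\mathrm{TV}(s)\le3\sqrt{n\epsilon^2h^{2d-1}}+6h.$$

Both lemmas are proved in Appendix C.

### 6.2. Reduction to Testing

**Lemma 7 (Reduction).** Suppose that positive numbers $\vartheta,\Delta,s,\mathcal L$ satisfy:

1. $f_{x^0}(t)\le V(x^0,1)-\mathcal L$ whenever $t_1<\vartheta+\Delta$ or $t_2<\frac15$;
2. $f_{x^1}(t)\le V(x^1,1)-\mathcal L$ whenever $t_1>\vartheta$;
3. $\mathcal L\le\min(b_1\kappa_d\Delta,\ qb_2\kappa_{d_2}s)$ and $\mathrm{TV}(s)\le\frac12$.

Then every detail-free policy has regret at least $n\mathcal L/4-C\sqrt n$ in one of the two pools, where $C$ depends only on $\lambda$.

*Proof.* Call $V(x^i,1)-\mathrm{Rev}(\pi,x^i)$ the loss of $\pi$ in pool $i$. Let $\sigma$ be the first instant at which $p_2$ has been posted for total time $\frac1{10}$. Let $\mathcal E$ be the event that $\sigma$ exists and that, before $\sigma$, the price $p_3$ is posted for less than $s$ and $p_1$ for more than $\vartheta$.

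Consider a path with loss below $\mathcal L$ in pool 0. By Proposition 1, it has $t_1\ge\vartheta+\Delta$ and $t_2\ge\frac15$. By Lemma 5, it posts $p_3$ for less than $s$ before $\sigma$, and $p_1$ for less than $\Delta$ after $\sigma$. It therefore belongs to $\mathcal E$. In pool 1, every path in $\mathcal E$ has loss at least $\mathcal L$.

Group 3 reacts only to $p_3$. We may thus construct the market with group-3 visit clocks that run only while $p_3$ is posted. Then $\mathcal E$ is determined by the first $s$ time units of group-3 sales, together with independent randomness that is common to both pools. Hence $\mathbb P^0(\mathcal E^c)+\mathbb P^1(\mathcal E)\ge\frac12$. The expected loss is at least $\mathcal L/4$ in one pool, and Proposition 3 completes the proof. ∎

### 6.3. Concluding the Proof

*Proof of Theorem 3(a).* Take $d_2=d$ and $\psi_*=\psi(d-1)$. Long customers have $c_j=c'$ for a common $c'\in[d,\infty]$. In pool 0, give group $j$ mass $A/p_j$, where $A=(1+q^{-1}+q^{-2})^{-1}$. Make half of each group short. With $N\sim\mathrm{Poi}(\lambda u)$, put
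$$\varphi(u)=\tfrac12\mathbb E[\min(N,d-1)+\min(N,c')],\qquad\chi(u)=\mathbb E[\min(N,c')-\min(N,d-1)].$$
Then $\varphi''<0$ and $\chi'>0$ on $(0,1]$, and
$$f_{x^0}(t)=A\Big(\sum_j\varphi(t_j)+r_q(t)\Big),\qquad f_{x^1}(t)=f_{x^0}(t)+q^2\epsilon\,\chi(t_3).$$
The term $r_q$ collects the payments of each group $j$ at prices below $p_j$. It is the expectation of a function of the visit counts that is bounded by $2q\sum_jN_j$. Thus $r_q$ and its first two derivatives are $O(q)$.

As $q\to0$, the maximizer $t^0$ of $f_{x^0}$ therefore tends to $(\frac13,\frac13,\frac13)$. The Hessian of $f_{x^0}/A$ at $t^0$ tends to $\varphi''(\frac13)I$, and $q^2/A\to1$. For small $q$, the implicit function theorem shows that the maximizer $t^\epsilon$ of $f_{x^1}$ is smooth near $\epsilon=0$, with
$$\frac{dt^\epsilon_1}{d\epsilon}\Big|_{\epsilon=0}\longrightarrow\frac{\chi'(1/3)}{3\varphi''(1/3)}<0\qquad\text{as }q\to0.$$

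Fix a small $q$. There is $a>0$ such that $t^0_1-t^\epsilon_1\ge3a\epsilon$ for all small $\epsilon$. Each objective also falls at least quadratically with the distance from its maximizer, uniformly in small $\epsilon$. This holds near the maximizer by the Hessian bound, and elsewhere on $\Sigma_1$ by concavity.

Apply Lemma 7 with
$$\vartheta=t^\epsilon_1+a\epsilon,\qquad\Delta=a\epsilon,\qquad\lambda s=\epsilon^2=(100n)^{-1/(2d)},$$
and with $\mathcal L$ a small constant times $\epsilon^2$. Lemma 6 gives $\mathrm{TV}(s)\le0.3+o(1)$. Since $d\ge2$, the term $C\sqrt n$ is negligible. ∎

*Proof of Theorem 3(b) and (c).* Take $\psi_*=\psi_\infty$. Every nonzero entry of a type is now infinite, except the entry $c_j$ of a short group-$j$ customer. Define
$$\omega_m(u)=\mathbb E(\mathrm{Poi}(\lambda u)-m+1)_+,\qquad H_m(u)=\omega_m(u)-\omega_m(\tfrac13)-\omega_m'(\tfrac13)(u-\tfrac13).$$
We have $\omega_m''(u)=\lambda^2\,\mathbb P(\mathrm{Poi}(\lambda u)=m-2)$, which is at least $200\kappa_m$ on $[\frac1{10},1]$. Consequently,
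$$\omega_m(u)\ge\kappa_m\ \text{ for }u\ge\tfrac15,\qquad H_m(u)\ge\kappa_m/2\ \text{ for }u\le\tfrac14.\tag{8}$$

Let $F_j$ be the total mass of groups $1,\dots,j$. Then
$$f_{x^0}(t)=\sum_jp_j\big(\lambda F_jt_j-b_j\omega_{d_j}(t_j)\big).$$
For $\epsilon\le\frac1{10}$, choose $(b_1,b_2,b_3)=(q^2\epsilon,\,q/2,\,\epsilon)$ and
$$F_1=q^2,\qquad F_2=q+\frac q\lambda\Big(\tfrac12\omega'_{d_2}(\tfrac13)-\epsilon\,\omega'_d(\tfrac13)\Big),\qquad F_3=1.$$
Since $0\le\omega'_d\le\omega'_{d_2}\le\lambda$, we have $q\le F_2\le3q/2$. So the masses are feasible, and group 3 has mass at least $\frac14$. On $\Sigma_1$,
$$f_{x^0}(t)=\text{const}-q^2\big(\epsilon H_d(t_1)+\tfrac12H_{d_2}(t_2)+\epsilon H_d(t_3)\big).$$
In pool 1, moving all the time $t_1$ to the price $p_3$ gains exactly $q^2\epsilon\,\omega_d(t_1)$.

By (8), Lemma 7 applies whenever $s\le\frac12$ and $\mathrm{TV}(s)\le\frac12$, with
$$\vartheta=\tfrac15,\qquad\Delta=\tfrac1{20},\qquad\mathcal L=q^2\min\big(\kappa_d\epsilon/20,\ \kappa_{d_2}s/2\big).$$

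For (b), take $d_2=d$ and $\lambda s=\epsilon=(100n)^{-1/(2d+1)}$. Lemma 6 gives $\mathrm{TV}(s)\le0.3+o(1)$.

For (c), let $d=\lfloor\sqrt{\log n/\log\log n}\rfloor$. Set $\psi(m)=\frac34$ for $1\le m\le d-2$, and $\psi(m)=\frac23$ for $m\ge d-1$. Take $q=\frac12$, $d_2=2$, $\epsilon=\frac1{10}$ and $\lambda s=n^{-1/(2d-1)}$. Again $\mathrm{TV}(s)\le0.3+o(1)$. Both $\kappa_d$ and $s$ equal $\exp(-(\frac12+o(1))\sqrt{\log n\log\log n})$, and hence so does $\mathcal L$. ∎

## 7. Identified Buyers

A loyalty program separates a customer's $d$-th purchase from the many first purchases that would otherwise hide it. This improves the resolution of a test from $(ns^{2d-1})^{-1/2}$ to $(ns^d)^{-1/2}$.

**Theorem 4 (Minimax Regret with Identities).** Suppose that the seller also sees who makes each purchase, and that $\psi$ has depth $2\le d<\infty$. The minimax regret is $O(n^{1-1/(d+1)})$ if $\psi$ is satiating, and $O(n^{1-1/(d+2)})$ if it is persistent. These bounds hold for every menu. They are tight for the menus of Theorem 3(a) and 3(b), respectively.

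The proof is in Appendix D.

## 8. Conclusion and Future Directions

With known valuations, diminishing marginal utility leaves pricing tractable: a markdown found by concave optimization is nearly optimal. With unknown valuations, the regret exponent is governed by the last unit at which valuations drop and by whether customers then stop buying. Several questions remain.

- **A Finite Plateau.** Suppose that $\psi$ stays flat after its last drop and vanishes only later. Our bounds place the exponent between $1-1/(2d)$ and $1-1/(2d+1)$, but do not determine it.
- **Large Menus.** Our constants are exponential in $k$. The best dependence on $k$, and the rates for price intervals, are open for $d\ge2$.
- **Particular Menus.** Our lower bounds use well-separated prices. Which menus allow faster learning?

## Appendix A. Omitted Proofs from Section 3

### A.1. Proof of Proposition 2

For any function $F$ of at most linear growth, $\partial_i\mathbb EF(N)=\lambda\,\mathbb E[F(N+e_i)-F(N)]$. Also,
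$$K_j=N_1+\dots+N_j+\min_{a\le j}z_a.$$
An extra visit at $i\le j$ lowers $z_a$ by one for all $a\ge i$. It therefore raises $K_j$ by $\mathbf 1(\beta_j<i)$. This proves (2).

Now let $i\le i'\le j$, and add a visit at $i'$. If $\beta_j\ge i$, the largest minimizer remains at least $i$. If $\beta_j<i$, it moves to an index at least $i'$ when $\gamma_j\ge i'$, and stays in place otherwise. So the second difference of $K_j$ in directions $i,i'$ is $-\mathbf 1(\beta_j<i\le i'\le\gamma_j)$. Summing against $(Dy)_i(Dy')_{i'}$, and using symmetry in $i,i'$, gives (3). ∎

### A.2. Proof of Proposition 3

For $|\phi|\le1$, the process
$$\langle x_t,\phi\rangle-\langle x,\phi\rangle-\lambda\int_0^t\langle x_u,Q_{J_u}\phi\rangle\,du$$
is a martingale. Its jumps have size at most $2/n$ and total rate at most $n\lambda$, so its second moment is at most $4\lambda t/n$. The same expression with $\bar x$ in place of $x$ vanishes.

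Let $e(t)$ be the supremum of $\mathbb E|\langle x_u-\bar x_u,\phi\rangle|$ over $u\le t$ and deterministic $|\phi|\le1$. Bound the term with the random index $J_u$ by the sum over all $k$ indices. This gives
$$e(t)\le2\sqrt{\lambda t/n}+2k\lambda\int_0^te(u)\,du.$$
By Gronwall's inequality, $e(t)\le2e^{2k\lambda}\sqrt{\lambda t/n}$. Finally,
$$\big|\mathbb ER/n-\mathbb E\,\mathrm{Rev}(\pi,x)\big|=\lambda\Big|\mathbb E\int_0^\tau p_{J_u}\langle x_u-\bar x_u,\phi_{J_u}\rangle\,du\Big|\le k\lambda\,e(\tau).$$
The bounds on $\mathrm{OPT}$ follow from Proposition 1. ∎

## Appendix B. Omitted Proofs from Section 5

### B.1. Proof of Lemma 1

Put $W_i=E_{2^i}$ for $0\le i<kd$. We have $\mathrm{ord}(2^i+b)=\mathrm{ord}(b)$ for $0<b<2^i$. Hence every product of $W_i$'s with strictly decreasing indices is some $E_b$ with $b<B$.

Let $A_i$ be the linear part of $W_i$. Then $A_{i+1}=2A_i+Z_{j(2^{i+1})}-Z_{j(2^i)}$. For $0\le r<d$ and $1\le m<k$, it follows that
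$$A_{rk+m}-2A_{rk+m-1}=Z_{m+1}-Z_m.$$
Moreover, $2^{-rk}A_{rk}$ is a convex combination of letters. So each $Z_j$ is a combination of $A_{rk},\dots,A_{rk+k-1}$ whose absolute coefficients sum to at most $3k$. Replace each $A_i$ in this combination by $W_i-1$, and call the result $Y_{r,j}$. It equals $Z_j$ plus terms of higher degree.

For $|w|=\ell\le d$, put
$$Y_w=Y_{\ell-1,w_1}Y_{\ell-2,w_2}\cdots Y_{0,w_\ell}.$$
This is a combination of the $E_b$ whose absolute coefficients sum to at most $(6k)^d$.

It remains to invert the map $Z_w\mapsto Y_w$. Use the submultiplicative norm $\|\sum a_wZ_w\|=\sum|a_w|\theta^{|w|}$, with $\theta=1/(12kdB^2)$. The degree-$m$ coefficients of $W_i$ are nonnegative and sum to at most $B^m/m!$. Thus
$$\|Y_{r,j}-Z_j\|\le3kB^2\theta^2=\frac{\theta}{4d},\qquad\|Y_w-Z_w\|\le\Big(\big(1+\tfrac1{4d}\big)^d-1\Big)\theta^{|w|}\le\tfrac12\|Z_w\|.$$
The linear map $Z_w\mapsto Y_w$ therefore has an inverse of norm at most 2. So $Z_w=\sum_ua_uY_u$ with $\sum_u|a_u|\le2\theta^{-d}$. We conclude that $\sum_b|\alpha_{w,b}|\le2(6k/\theta)^d\le e^{Cd^2}$. ∎

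### B.2. Proof of Lemma 2

Expand $\sum_b\alpha_{w,b}\mathbb ES_b/n$ by the sales version of (4). By Lemma 1, words of length at most $d$ contribute exactly $h^{|w|}\mu_w$. In each $\mathbb ES_b/n$, longer words contribute at most
$$\nu\sum_{m>d}\frac{(2Bh)^m}{m!}\le\nu(2Bh)^{d+1}$$
in absolute value. The experiment is deterministic, so customers behave independently. Hence $\mathrm{Var}(S_b)\le n\nu\,\mathbb E[\mathrm{Poi}(Bh)^2]\le2n\nu Bh$. Apply the triangle inequality in $L^2$ over $b$ and over the at most $dk^d$ words. ∎

### B.3. Proof of Lemma 3

For $|w|=\ell$, let $U_w(c)=\mathbf 1(c_{w_i}\ge i\text{ for all }i)$. This indicates that a customer who meets the prices of $w$ buys every time.

The constants and the $U_w$ with $|w|\le\ell$ span all functions of the truncated type $c\wedge\ell$. Indeed, for a nonzero type $c'$ with $c'_k\le\ell$, the indicator $\mathbf 1(c\ge c')$ equals $U_w$ for the word $w_i=\min\{j:c'_j\ge i\}$, $i\le c'_k$. With the constant function, these indicators form a triangular basis.

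We claim that the constants and the $\phi_w$ with $|w|\le\ell$ also span these functions, and argue by induction on $\ell$. Since $P_j=I+Q_j$, their span contains $P_{w_1}\cdots P_{w_{\ell-1}}\phi_{w_\ell}$, the indicator of a purchase at the last visit. Subtracting $U_w$ leaves the indicator of a purchase at the last visit after at least one refusal. This depends only on $c\wedge(\ell-1)$, so it lies in the span by induction. Hence so does $U_w$.

The map $c\mapsto c\wedge d$ is injective on the finite set $\Theta$. The lemma follows from the equivalence of norms. ∎

### B.4. Proof of Lemma 4

Write $f=f_x$, and let $t^*$ maximize $f$. Put
$$\eta_j=\sum_{i\le j}(\hat t_i-t^*_i),\qquad t(u)=t^*+uD\eta,\qquad\bar\Gamma_{ab}=\int_0^1\Gamma_{ab}(t(u))\,du.$$
Note that $\eta_0=\eta_k=0$.

**Step 1: A bound for each pair of indices.** For a real number $\vartheta$, let $y_j=\mathbf 1(\eta_j>\vartheta)$. The entries of $Dy$ sum to zero, and each nonzero entry has the sign of the corresponding entry of $\hat t-t^*$. So $Dy$ is a feasible direction at $t^*$, and $-Dy$ is feasible at $\hat t$. By optimality,
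$$\langle\nabla f(t^*),Dy\rangle\le0\le\langle\nabla f(\hat t),Dy\rangle+k\epsilon.$$
By (3), $\sum_{a<b}\bar\Gamma_{ab}(\eta_b-\eta_a)(y_b-y_a)\le k\epsilon$. Every term is nonnegative. Varying $\vartheta$ gives
$$\bar\Gamma_{ab}\,|\eta_b-\eta_a|\le k\epsilon\qquad\text{for all }a<b.\tag{9}$$

By (3) and (9), $|g_i(t(u))-g_i(t^*)|\le k^3\epsilon$ for all $i$ and $u$. Let $G=\max_ig_i(t^*)$. The event that an active customer makes no visit shows, by (2), that $G\ge\lambda p_ke^{-\lambda}\nu$.

Call an index $i$ *used* if $t^*_i>0$ or $\hat t_i>0$. In the first case $g_i(t^*)=G$. In the second, $g_i(\hat t)\ge\max_jg_j(\hat t)-2\epsilon$. With $C_0=3k^3+2$, we obtain
$$|g_i(t(u))-G|\le C_0\epsilon\qquad\text{for all used }i\text{ and all }u\in[0,1].\tag{10}$$

Let $\delta=\min_j\delta_j$. If $C_0\epsilon>\delta G/4$, then $\epsilon\gtrsim\nu$, and $\tilde t=\hat t$ loses at most $2\epsilon\lesssim\epsilon^2/\nu$. So assume from now on that $C_0\epsilon\le\delta G/4$.

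**Step 2: The early switching times are close.** Let $m$ be the first index with $\hat t_1+\dots+\hat t_m\ge\tau/2$. Choose $r\ge m$ with $\hat t_r\ge\tau/(2k)$. Let $b\le r$ be used. Let $a$ be the preceding used index, or $a=0$ if there is none. Then $\eta$ is constant on $\{a,\dots,b-1\}$. We claim that
$$\sum_{a\le i<b}\bar\Gamma_{ir}\gtrsim\nu\tau^{d-1}.\tag{11}$$

Fix $u\in[\frac12,1]$ and compute at $t(u)$. The sequence $\beta_j$ is non-decreasing. If $j\ge b$ and $\beta_j<b$, then $\beta_j=\beta_b$. For $a\ge1$, (2) therefore gives $g_a\le\lambda\,\mathbb P(\beta_a<a)$ and
$$g_b\le g_a-\lambda\delta_a\mathbb P(\beta_a<a)+\lambda\mathbb P(a\le\beta_b<b)\le(1-\delta)g_a+\lambda\mathbb P(a\le\beta_b<b).$$
For $a=0$, it gives $g_b\le\lambda\,\mathbb P(\beta_b<b)$. In both cases, (10) yields
$$\lambda\,\mathbb P(a\le\beta_b<b)\ge\delta G/2\gtrsim\nu.$$

This event is contained in
$$\mathcal F=\{\beta_{b-1}\ge a,\ c_b>K_{b-1}\},$$
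which depends only on $c$ and $N_1,\dots,N_{b-1}$. On $\mathcal F$, require further that
$$N_i=0\ \text{ for }b\le i<r,\qquad N_r=c_r-K_{b-1}-1.$$
Satiation ensures that the required value of $N_r$ lies in $\{0,\dots,d-1\}$. Since $t_r(u)\ge\tau/(4k)$, the requirement has conditional probability $\gtrsim\tau^{d-1}$.

When it holds, $z_i-z_{\beta_{b-1}}$ is at least one for $b\le i<r$, and equals one for $i=r$. Hence $\beta_r=\beta_{b-1}\in[a,b)$ and $\gamma_r=r$. Integrating over $u$ proves (11).

By (9) and (11), $|\eta_a-\eta_r|\lesssim\epsilon/(\nu\tau^{d-1})$. The intervals $\{a,\dots,b-1\}$ cover $\{0,\dots,r-1\}$, and $\eta_0=0$. Therefore
$$\zeta:=\max_{i\le r}|\eta_i|\lesssim\frac{\epsilon}{\nu\tau^{d-1}}.$$

**Step 3: Splicing the two plans.** Let $y$ be $\eta$ clipped to $[-\zeta,\zeta]$, and let $y'=\eta-y$. Put $\tilde t=t^*+Dy$. Then $\tilde t_i=\hat t_i$ for $i\le r$, so the two markdowns agree during $[0,\tau/2)$.

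Both $y$ and $y'$ are non-decreasing functions of $\eta$. Hence the parallelogram $t^*+[0,1]Dy+[0,1]Dy'$ lies in $\Sigma_\tau$. By (3), $(Dy)^\top\nabla^2f\,Dy'\le0$ on it. Integrating over the parallelogram gives
$$f(t^*)-f(\tilde t)\le f(\hat t-Dy)-f(\hat t).$$
Since $\hat t$ maximizes $\hat f$, the right side is at most $\epsilon\|Dy\|_1\le2k\epsilon\zeta$. ∎

## Appendix C. Omitted Proofs from Section 6

### C.1. Proof of Lemma 5

Consider a short group-$j$ customer with exactly $d_j$ visits. Suppose that $m$ of them fall in the earlier $p_{j+1}$ period and the rest in the later $p_j$ period, where $1\le m<d_j$. She refuses the last offer. In decreasing price order, she would accept all $d_j$ offers. So the seller loses $p_j$.

This visit pattern has probability
$$e^{-\lambda}\frac{(\lambda y)^m(\lambda y')^{d_j-m}}{m!\,(d_j-m)!}.$$
By Proposition 1, no other pattern or customer offsets the loss. Take $m=1$ for the first bound and $m=d_j-1$ for the second. ∎

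### C.2. Proof of Lemma 6

We use two standard facts about counting processes (Brémaud 1981, Chapters II and VI). First, the intensity in a smaller filtration, to which the process is adapted, is the conditional expectation of the intensity in a larger one. Second, suppose that two laws agree at time zero and have bounded intensities $r^1,r^0$, with $r^0$ bounded away from zero up to a bounded stopping time. Up to that time,
$$\mathrm{KL}(\mathbb P^1\|\mathbb P^0)=\mathbb E^1\!\int\Big(r^1\log\frac{r^1}{r^0}-r^1+r^0\Big)\le\mathbb E^1\!\int\frac{(r^1-r^0)^2}{r^0}.$$

Call the $m\ge n/8$ non-special group-3 customers *ordinary*. Reveal two things to the observer in advance:

- the first $d-1$ purchase times of every special customer;
- the sequence $(A_y)$, where $A_y$ counts the ordinary customers still willing to buy after $y$ ordinary sales.

This information has the same law in both pools. We have $A_0=m$ and $0\le A_y-A_{y+1}\le1$. Given the sequence, ordinary sales form a birth process with rates $\lambda A_y$.

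Let $Y$ count the sales whose times have not been revealed. In pool 0, its intensity is $\lambda A_Y$. In pool 1, let $X$ count special purchases beyond the $(d-1)$-th. Let $W$ count the special customers who have bought at least $d-1$ units and want another. The intensity of $Y$ under full information is then $\lambda(A_{Y-X}+W)$.

This exceeds $\lambda A_Y$ by an amount between $0$ and $\lambda(X+W)$. If $N_i\sim\mathrm{Poi}(h)$ counts the visits of special customer $i$ during the test, then
$$X+W\le U:=\sum_i(N_i-d+2)_+.$$
Each summand is at most $\min\big(N_i,\binom{N_i}{d-1}\big)$. Hence $\mathbb EU^2\le(\epsilon nh^{d-1})^2+2\epsilon nh$.

Stop at time $s$ or when $Y\ge m/2$, whichever comes first. Before then, $A_Y\ge m/2$. By the two facts and Jensen's inequality, the stopped laws satisfy
$$\mathrm{KL}\le\frac{2h\,\mathbb EU^2}m\le16n\epsilon^2h^{2d-1}+32h^2.$$
In pool 0, the probability of stopping early is at most $2h$, by Markov's inequality. Pinsker's inequality gives $\mathrm{TV}(s)\le\sqrt{\mathrm{KL}/2}+2h$, which proves the lemma. ∎

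## Appendix D. Proof of Theorem 4

**Upper bounds.** Replace the ruler experiment by $d$ passes through the menu, spending time $h/\lambda$ at each price in each pass. For $|w|=\ell\le d$, let $\mathcal A_w$ be the event that, for all $i\le\ell$, a customer's $i$-th purchase in the experiment occurs at price $p_{w_i}$ in pass $i$.

The probability of $\mathcal A_w$ depends only on $c\wedge\ell$. It equals $h^\ell U_w(c)(1+O(h))$, with $U_w$ as in Appendix B.3. The observed frequency $\hat F_w$ of this event has variance at most $\nu h^\ell/n$. Hence
$$\xi:=\max_{|w|\le d}h^{-|w|/2}\,|\hat F_w-\mathbb P_x(\mathcal A_w)|\qquad\text{satisfies}\qquad\mathbb E\xi^2\lesssim\nu/n.$$

Choose a distribution $\hat x$ on $\Theta$ that minimizes the same discrepancy. Let $e_\ell$ be the $\ell_1$ distance between the laws of $c\wedge\ell$ under $\hat x$ and $x$. The spanning property of the $U_w$ gives $e_\ell\lesssim\xi h^{-\ell/2}+he_\ell$. So $e_\ell\lesssim\xi h^{-\ell/2}$ for small $h$.

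One round therefore has regret $O\big(n(h+(nh^d)^{-1/2})\big)$. Taking $h=n^{-1/(d+2)}$ proves the persistent case.

For the satiating case, use the schedule of Section 5.4 with $\rho=n^{-1/(d+1)}$. Since $\phi_w$ depends only on $c\wedge|w|$, (6) gives $\epsilon\lesssim\xi\sum_{\ell\le d}\tau^{\ell-1}h^{-\ell/2}$. Both $\tau$ and $\rho/\tau$ are at most $\theta^4$, so
$$\frac{\mathbb E\epsilon^2}{\nu\tau^{d-1}}\lesssim\rho\sum_{\ell\le d}\Big(\frac\rho\tau\Big)^{d-\ell}\tau^{\ell-1}\theta^{-\ell}\le\rho\sum_{\ell\le d}\theta^{4(d-1)-\ell}\lesssim\rho\,\theta.$$
Summing (7) over the rounds gives regret $O(n\rho)$.

**Lower bounds.** Use the pools of Section 6.3, but make each group-3 customer short or long independently, with the prescribed proportions. The empirical distribution moves by $O(n^{-1/2})$ in expected $\ell_1$ distance. By (1), Lemma 7 still holds for the average regret, with $\mathrm{TV}(s)$ now referring to the individual purchase histories.

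During a test of length $s=h/\lambda$, the likelihood ratio of a short customer to a long one is:

- equal to $1$ if she makes fewer than $d-1$ purchases;
- in $[1,e^h]$ if she makes exactly $d-1$;
- equal to $0$ if she makes more.

The $\chi^2$ divergence of the short law from the long law is thus at most $h^{d-1}(e^h-1)^2+h^d=O(h^d)$.

The probabilities of being short differ by $O(\epsilon)$ between the pools. In pool 1, a group-3 customer is long with probability at least $\frac12$. Each customer therefore contributes $O(\epsilon^2h^d)$ to $\mathrm{KL}(\mathbb P^0\|\mathbb P^1)$, and $\mathrm{TV}(s)\lesssim\sqrt{n\epsilon^2h^d}$.

In the first construction, let $h=\epsilon^2$ be a small multiple of $n^{-1/(d+1)}$. In the second, let $h=\epsilon$ be a small multiple of $n^{-1/(d+2)}$. In both cases $\mathcal L\asymp h$ and $nh/\sqrt n\to\infty$, so Lemma 7 gives the matching lower bounds. ∎
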